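\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\fp}{\hfill$\square$\medskip}

\begin{document}

\title{Beyond mean field, dense logistic networks of bounded gain are never pairwise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a network of $N$ logistic spiking neurons whose synaptic weights are arbitrary and may have been tuned. We assume that its gain is bounded, meaning that the mean square membrane potential and, up to population averages, the operator norm of the weights are bounded. We also assume that sufficiently weak synapses carry a fixed amount of squared weight per neuron. We prove that every \textit{spatio-temporal} Maximum Entropy model with pairwise and triplet interactions, of any range, then lies at a Kullback-Leibler rate of order $N$ from the spike statistics. Latent variables carrying $o(N)$ nats per time bin do not remove this gap. Without the bound on the gain, tuning can cancel exactly all interactions of degree larger than two. The main tool is a stable form of the Hammersley-Clifford decomposition, which needs neither weak coupling nor random weights.
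\end{abstract}

\maketitle

The collective spiking of a neuronal network is commonly described in two ways. Neuro-mimetic models, such as the Generalized Linear Model, give the probability of each spike in terms of synaptic weights and stimuli. Maximum Entropy (MaxEnt) models give a Gibbs distribution that reproduces chosen correlations. Those used in practice mostly have low degree: the Ising model \cite{schneidman,shlens}, its extension with time delays \cite{marre}, or its extension by the population spike count \cite{tkacik}. Cofr\'e and Cessac \cite{cc} made the correspondence exact by computing the canonical MaxEnt potential of a neuro-mimetic model. They observed that its exponentially many coefficients are generically nonzero. They also pointed out that real weights are shaped by evolution and development, and suggested that this may make many coefficients small, which would account for the success of pairwise models.

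Whether this success survives in large populations is a long-standing question. Roudi, Nirenberg and Latham \cite{rnl} showed that it is automatic in small, sparsely firing populations and cannot be extrapolated from them. Simulations have pointed in both directions \cite{rth,merchan}. Analytical examples of failure are known for homogeneous populations with a common input \cite{amari,macke}, where a single latent variable restores independence. None of these works excludes a suitable tuning of a recurrent network.

This paper addresses the following problem. Can the weights of a large, densely connected network be chosen so that a pairwise model describes its spike trains with a vanishing error per neuron? For logistic neurons and bounded gain we show that they cannot, outside the mean-field regime, even if the model is given triplet interactions, unlimited memory and latent variables. Two difficulties must be overcome. The high-degree terms produced by different neurons can cancel each other. Moreover, a model with large couplings can be close to a distribution although their potentials are very different. We handle the first by a positivity argument, and the second by an independence property of two copies of an Ising model.

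Time is discrete. We set $\sigma_i(t)=1$ if neuron $i\in\{1,\dots,N\}$ fires at time $t$ and $\sigma_i(t)=-1$ otherwise, and we write $\sigma_s^t$ for the block of patterns from time $s$ to time $t$. The network has memory depth $D$ and transition probabilities
\begin{equation}\label{glm}
P\big[\sigma(t)\,\big|\,\sigma_{t-D}^{t-1}\big]=\prod_{i=1}^N\frac{e^{\sigma_i(t)V_i(t)}}{2\cosh V_i(t)},\qquad
V_i(t)=\cI_i+\sum_{\tau=1}^D\sum_{j=1}^N\big(W_{ij}(\tau)+\overline W_{ij}(\tau)\big)\sigma_j(t-\tau).
\end{equation}
Here $\cI$ is the stimulus. The optional term $\overline W$ represents average couplings: the neurons form $r$ populations, and $\overline W_{ij}(\tau)$ depends on $j$ only through its population. It may be arbitrarily large, as in balanced excitatory-inhibitory networks \cite{vvs}. When it is absent we put $r=0$. The chain has a unique stationary law $\mu$. With $\ell=\log\cosh$, its normalized potential is
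\begin{equation}\label{phi}
\phi=\sum_i\sigma_i(t)V_i(t)-\sum_i\ell\big(V_i(t)\big)-N\log2 .
\end{equation}
The first sum is pairwise. All interactions of higher degree come from the second one.

We say that the network has \textit{gain at most} $K\ge1$ if
\begin{equation}\label{gain}
\sum_\tau\|W(\tau)\|_{\op}\le K,\qquad \frac1N\sum_i\mu\big[V_i^2\big]\le K^2 .
\end{equation}
If $\overline W=0$ and the $\cI_i$ are bounded, the second condition follows from the first after enlarging $K$. Since $K$ is arbitrary, (\ref{gain}) is not a weak coupling assumption. The contribution of the synapses of size at most $\theta$ is measured by
\[
\cE(\theta)=\frac1N\sum_{i,j,\tau}W_{ij}(\tau)^2\,\mathbf 1\{|W_{ij}(\tau)|\le\theta\},\qquad \cE=\cE(\infty).
\]
If each neuron receives $d\gg1$ synapses of size $d^{-1/2}$, then $\cE(\theta)$ is of order one even for small $\theta$. Strong synapses, for instance refractory self-couplings, may be present as well. We call $\cE\to0$ the mean-field regime.

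A MaxEnt potential $\cH$ is a finite linear combination of monomials in the $\sigma_i(t)$. Its degree is the same in spin and in $0/1$ variables. The Kullback-Leibler rate from $\mu$ to the Gibbs distribution $\mu_\cH$ is
\begin{equation}\label{rate}
d_{\KL}(\mu,\mu_\cH)=\mathcal P[\cH]-\mu[\cH]-\mathcal S[\mu],
\end{equation}
where $\mathcal P$ is the free energy and $\mathcal S$ the entropy rate. When $\cH$ has been fitted to $\mu$, this equals $\mathcal S[\mu_\cH]-\mathcal S[\mu]$, the information that the model misses.

We allow a larger class of models. On a finite cube, let $\cG_k$ be the set of distributions proportional to $e^H$, with $H$ a polynomial of degree at most $k$, together with their limits. For $k\ge2$ this set is stable under conditioning on the values of linear functions, as one sees by adding a large quadratic penalty. Put
\begin{equation}\label{Delta}
\Delta_k=\limsup_{T\to\infty}\frac1{NT}\inf\Big\{I\big(\sigma_{1-D}^T;\Lambda\big)+\E\,\KL\big(\mu(\,\cdot\,|\Lambda)\,\big\|\,Q_\Lambda\big)\Big\}.
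\end{equation}
Here $I$ is the mutual information. The infimum runs over all finite-valued latent variables $\Lambda$, coupled in any way with the block $\sigma_{1-D}^T$, and over all models $Q_\Lambda\in\cG_k$ for this block. Clearly $\Delta_3\le\Delta_2\le\Delta_1$. Taking $\Lambda$ constant, and $H$ equal to the sum of the translates of $\cH$ in the window, shows that $d_{\KL}(\mu,\mu_\cH)\ge N\Delta_k$ for every $\cH$ of degree at most $k$.

\begin{theorem}\label{main}
For every $K\ge1$ and $c>0$ there is $\delta>0$ with the following property. Every network (\ref{glm}), of any size and memory depth, with gain at most $K$ and $\cE(\delta)\ge c$ satisfies
\[
\Delta_3\ge\delta-\frac{r\log(N+1)}N .
\]
In particular $d_{\KL}(\mu,\mu_\cH)\ge\delta N-r\log(N+1)$ for every potential $\cH$ of degree at most three and of any finite range.
\end{theorem}

Adding to $\cH$ an arbitrary function of the population spike counts, as in \cite{tkacik}, lowers the last bound by at most $\log(N+1)$: take these counts as $\Lambda$.

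\medskip
\textit{How can one certify that a distribution is far from all models of low degree?} Fix an integer $n$ and consider cubes $\{-1,1\}^S$ with $|S|\le n$. For a function $F$ with values in a Euclidean space, let $\partial_jF=\frac12(F|_{x_j=1}-F|_{x_j=-1})$, which does not depend on $x_j$. For $\alpha\in S^p$ let $\partial_\alpha=\partial_{\alpha_1}\cdots\partial_{\alpha_p}$, which is zero if an index is repeated, and let $\nabla^pF=(\partial_\alpha F)_{\alpha\in S^p}$. Unmarked norms are Euclidean. The number $2^p\partial_\alpha f(x)$ is, up to sign, the Hammersley-Clifford coefficient \cite{hc} of the monomial $\alpha$ in $f$, computed with $x$ as the reference configuration. In \cite{cc} the reference is the silent block. Here it will be a typical spike train.

Call $F$ \textit{Lipschitz} if $\|F(x)-F(y)\|^2\le C\,d(x,y)$, where $d$ is the Hamming distance. Then $\|\partial_jF\|^2\le C/4$. Call a real function $f$ \textit{regular} if $\|\nabla f\|^2\le C_0n$ and each $\nabla^pf$, $p\ge1$, is Lipschitz with a constant $C_p$. For $p\ge2$ the tensor $\nabla^pf$ then has \textit{bounded slices}: the squares of the entries with one prescribed index have a bounded sum. Regularity is preserved by sums and by fixing or flipping coordinates, with $n$ unchanged. We write
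\[
\mu_f\propto e^f,\qquad g_j=\partial_jf,\qquad m_j=\tanh g_j ,
\]
so that $m_j$ is the mean of $x_j$ under $\mu_f$ given the other spins.

Until Theorem \ref{stable} is proved, $C$ denotes constants that depend only on the regularity and Lipschitz constants and on the orders of differentiation. We write $a\prec b$ if for every $\eta>0$ there is such a constant $C_\eta$ with $a\le\eta n+C_\eta b$. This relation is transitive and can be averaged. We shall often use the chain rule, by which conditioning two distributions on the same variable does not increase their divergence on average.

\begin{theorem}\label{stable}
Let $f$ be regular, $k\in\{2,3\}$ and $p>k$. For every distribution $\nu$ and every $Q\in\cG_k$,
\[
\E_\nu\|\nabla^pf\|^2\prec\KL(\nu\|\mu_f)+\KL(\nu\|Q).
\]
\end{theorem}

Nothing is assumed about the size of the couplings of $Q$. The freedom in $\nu$ is what will absorb the latent variables.

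We first show that a distribution close to $\mu_f$ is nearly a product on small random sets of spins. Random conditioning is a standard source of such decorrelation \cite{montanari}. Let $x\sim\nu$, and let $B\subset S$ contain each site independently with probability $\beta$, independently of $x$. Let $\Pi_z$ be the product measure on $\{-1,1\}^B$ with means $m_j(z)$. We use two modifications of $x$ on $B$: in $x^\circ$ these spins are set to $1$, and in $y$ they are redrawn from $\Pi_x$.

Suppose that $F=(F_j)_{j\in S}$ is Lipschitz and that $F_j$ does not depend on $x_j$. For $z=x^\circ$ or $z=y$, the variable $F_j(z)$ is independent of the event $j\in B$ given $x$. Hence
\begin{equation}\label{basic}
\E\sum_{j\in B}\|F_j(z)-F_j(x)\|^2\le C\beta^2n,\qquad
\E\sum_{j\in B}\|F_j(z)-F_j(x)\|\le C\beta^{3/2}n,
\end{equation}
the second bound following from the first by the Cauchy-Schwarz inequality.

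\begin{lemma}\label{local}
$\E\,\KL\big(\nu(\,\cdot\,|x_{B^c})\,\|\,\Pi_{x^\circ}\big)\le\varepsilon$, where $\varepsilon=\KL(\nu\|\mu_f)+C\beta^{3/2}n$.
\end{lemma}

\pf Put $R=f(y)-f(x)-g(x)\cdot(y-x)$. Then $\mu_f(x_B|x_{B^c})=\Pi_x(x_B)/\E[e^R|x,B]$, so Jensen's inequality gives
\[
\log\mu_f(x_B|x_{B^c})\le\log\Pi_x(x_B)-\E[R\,|\,x,B].
\]
Let $y^s$ be defined as $y$, with $s$ in place of $\beta$. Given $x$, its coordinates are independent with means $x+s(m(x)-x)$. Since $f$ is multilinear,
\[
\E[R\,|\,x]=\int_0^\beta\big(m(x)-x\big)\cdot\E\big[g(y^s)-g(x)\,\big|\,x\big]\,ds .
\]
The integrand is at most $2\sqrt n\sqrt{Csn}$ in absolute value, so $|\E R|\le C\beta^{3/2}n$. Next, $\log\Pi_z(x_B)$ is $2$-Lipschitz in each $g_j(z)$. By (\ref{basic}), replacing $\Pi_x$ by $\Pi_{x^\circ}$ costs at most $C\beta^{3/2}n$ on average. Thus $\E\log[\mu_f(x_B|x_{B^c})/\Pi_{x^\circ}(x_B)]\le C\beta^{3/2}n$. It remains to add $\E\log[\nu(x_B|x_{B^c})/\mu_f(x_B|x_{B^c})]\le\KL(\nu\|\mu_f)$. \fp

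\begin{lemma}\label{two}
Let $f$ be regular and $\nu$ arbitrary.

(a) If $f'$ is regular and $m'_j=\tanh\partial_jf'$, then $\E_\nu\|m-m'\|^2\prec\KL(\nu\|\mu_f)+\KL(\nu\|\mu_{f'})$.

(b) If $F$ and $\nabla F$ are Lipschitz, then $\E_\nu\|\nabla F\|^2\prec\E_\nu\|F\|^2+\KL(\nu\|\mu_f)$.
\end{lemma}

\pf (a) For $j\in B$ let $a_j=\E_\nu[x_j|x_{B^c}]$. The divergence from a product measure is at least the sum of the divergences of the marginals. Lemma \ref{local} and Pinsker's inequality therefore give $\E\sum_{j\in B}(a_j-m_j(x^\circ))^2\le2\varepsilon$. By (\ref{basic}),
\[
\E\sum_{j\in B}\big(a_j-m_j(x)\big)^2\le4\varepsilon+C\beta^2n .
\]
The same holds for $f'$, with the same $a_j$. Hence $\beta\,\E_\nu\|m-m'\|^2\le C[\KL(\nu\|\mu_f)+\KL(\nu\|\mu_{f'})+\beta^{3/2}n]$. Divide by $\beta$ and take $\beta$ small.

(b) Marton's inequality \cite{marton} states that a distribution $\pi$ and a product measure $\Pi$ on $\{-1,1\}^B$ can be coupled at mean Hamming distance at most $(|B|\,\KL(\pi\|\Pi)/2)^{1/2}$. Let $\tilde x$ be obtained from $x$ by redrawing $x_B$ from $\Pi_{x^\circ}$. By Lemma \ref{local}, the laws of $x$ and $\tilde x$ can be coupled at mean distance at most $\sqrt{\beta n\varepsilon}$. By (\ref{basic}) applied to $m$, those of $\tilde x$ and $y$ can be coupled at mean distance at most $C\beta^{3/2}n$. As $F$ is Lipschitz,
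\[
\E\|F(y)\|^2\le4\E_\nu\|F\|^2+C\sqrt{\beta n\,\KL(\nu\|\mu_f)}+C\beta^{5/4}n .
\]
Given $(x,B)$, the variables $y_j-m_j(x)$, $j\in B$, are independent and centered, with variances $v_j=1-m_j(x)^2$. Bessel's inequality and (\ref{basic}), applied to $\nabla F$, yield
\[
\E\|F(y)\|^2\ge\E\sum_{j\in B}v_j\big\|\E[\partial_jF(y)\,|\,x,B]\big\|^2\ge\frac\beta2\,\E_\nu\sum_jv_j\|\partial_jF\|^2-C\beta^2n .
\]
Dividing by $\beta$ and taking $\beta$ small proves the claim for $\E_\nu\sum_jv_j\|\partial_jF\|^2$. Finally, at most $C_0n/L^2$ sites have $|g_j|>L$, and each contributes at most $C$ to $\|\nabla F\|^2$. The others have $v_j\ge\cosh^{-2}L$. Take $L$ large. \fp

The next step converts approximate independence into smallness of interactions.

\begin{lemma}\label{indep}
Let $f$ be regular, and write $x=(X,Y)$ according to a partition $S=S_1\cup S_2$. Then
\[
\E_\nu\sum_{j\in S_1,\,l\in S_2}(\partial_j\partial_lf)^2\prec I_\nu(X;Y)+\KL(\nu\|\mu_f).
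\]
\end{lemma}

\pf Call the right side $\kappa$ and put $J_{jl}=\partial_j\partial_lf$. We have
\begin{equation}\label{dm}
\partial_lm_j=\tfrac12x_l\big[\tanh g_j-\tanh(g_j-2x_lJ_{jl})\big].
\end{equation}
This shows that $\nabla m$ is Lipschitz. Indeed, between two configurations that agree at $l$, the right side changes by at most $C(|J_{jl}|\,|\Delta g_j|+|\Delta J_{jl}|)$, where $\Delta$ denotes the increment. The squares of these terms sum to at most $C$ times the Hamming distance, since $J$ has bounded slices. Each site $l$ where the configurations disagree contributes at most $C$, because $|\partial_lm_j|\le|J_{jl}|$.

Let $Y'$ be a copy of $Y$, conditionally independent of it given $X$. Then $I(X;Y'|Y)\le I(X;Y)$. So the law of $X$ given $(Y,Y')$ has mean divergence at most $\kappa$ from $\mu_f(\,\cdot\,|Y)$, and by symmetry from $\mu_f(\,\cdot\,|Y')$. With $F=(m_j)_{j\in S_1}$, Lemma \ref{two}(a) gives $\E\|F(X,Y)-F(X,Y')\|^2\prec\kappa$.

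Now condition on $(X,Y')$, so that $Y$ has law $\nu(\,\cdot\,|X)$. Apply Lemma \ref{two}(b) to $Y\mapsto F(X,Y)-F(X,Y')$, with the regular function $f(X,\cdot)$. Averaging, we get $\E_\nu\sum_{j\in S_1,l\in S_2}(\partial_lm_j)^2\prec\kappa$. By (\ref{dm}), $|J_{jl}|\le\cosh^2(L+C)\,|\partial_lm_j|$ when $|g_j|\le L$. The remaining rows of $J$ contribute at most $Cn/L^2$. \fp

We shall apply this to two replicas, and obtain information only on the sites where they agree or disagree in a prescribed way. The following lemma removes that restriction.

\begin{lemma}\label{pattern}
Let $f$ be regular, $p\ge2$ and $e\in\{-1,1\}^p$. Let $x,y$ be independent with law $\nu$, and put $\chi_\alpha=\prod_{a=1}^p\frac12(1+e_ax_{\alpha_a}y_{\alpha_a})$. Then
\[
\E_\nu\|\nabla^{p+1}f\|^2\prec\E\sum_{\alpha\in S^p}\chi_\alpha\big(\partial_\alpha f(x)-\partial_\alpha f(y)\big)^2+\KL(\nu\|\mu_f).
\]
\end{lemma}

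\pf Fix $y$ and let $F_\alpha(x)=\chi_\alpha\cdot(\partial_\alpha f(x)-\partial_\alpha f(y))$. The first factor depends only on the spins in $\alpha$, and the second does not depend on them. So each entry of $\nabla^qF$ is a bounded function of the spins in $\alpha$ times an entry of one of the tensors
\[
\nabla^pf(x)-\nabla^pf(y),\quad\nabla^{p+1}f(x),\quad\dots,\quad\nabla^{p+q}f(x),
\]
whose indices include $\alpha$. Each such entry is used a bounded number of times. These tensors are Lipschitz and have bounded slices, so every $\nabla^qF$ is Lipschitz. Applying Lemma \ref{two}(b) $p+1$ times gives $\E_\nu\|\nabla^{p+1}F\|^2\prec\E_\nu\|F\|^2+\KL(\nu\|\mu_f)$. Since $\partial_l\partial_\alpha F_\alpha=\pm2^{-p}\partial_l\partial_\alpha f$, averaging over $y$ concludes. \fp

\noindent\textit{Proof of Theorem \ref{stable}.} We use the duplicated variables known from correlation inequalities \cite{lebowitz,percus}. The idea parallels the characterization of Gaussian laws by the independence of the sum and the difference of two copies \cite{kac}. By continuity we may take $Q\propto e^H$. By Lemma \ref{two}(b) it suffices to treat $p=k+1$. Let $\kappa=\KL(\nu\|\mu_f)+\KL(\nu\|Q)$, and let $x,y$ be independent with law $\nu$.

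Let $k=2$. Condition on $s=(x_jy_j)_j$, so that $y=sx$ coordinatewise. Under $\nu^{\otimes2}$, $\mu_f^{\otimes2}$ and $Q^{\otimes2}$, the conditional laws of $x$ are respectively some $\nu_s$, the measure $\mu_{f_s}$ with $f_s(x)=f(x)+f(sx)$, and $Q_s\propto e^{H(x)+H(sx)}$. The function $f_s$ is regular, and
\[
\E\big[\KL(\nu_s\|\mu_{f_s})+\KL(\nu_s\|Q_s)\big]\le2\kappa .
\]
In $H(x)+H(sx)$ every monomial $x_jx_l$ with $s_j\ne s_l$ cancels. So, whatever the couplings, the spins with $s_j=-1$ are \textit{independent} under $Q_s$ of those with $s_l=1$. Their mutual information under $\nu_s$ is therefore at most $\KL(\nu_s\|Q_s)$. For such $j,l$ we have $\partial_j\partial_lf_s(x)=\partial_j\partial_lf(x)-\partial_j\partial_lf(y)$. Lemma \ref{indep}, averaged over $s$, and Lemma \ref{pattern} with $e=(-1,1)$ give $\E_\nu\|\nabla^3f\|^2\prec\kappa$.

Let $k=3$. Condition on $\bar x=(x+y)/2$. The remaining variable $z=(x-y)/2$ is a spin configuration on the sites where $x$ and $y$ disagree. Its conditional law under $Q^{\otimes2}$ has the potential $H(\bar x+z)+H(\bar x-z)$, which is even and hence of degree at most two. Under $\mu_f^{\otimes2}$ it has the regular potential $f(\bar x+z)+f(\bar x-z)$, whose third derivatives are $\partial_\alpha f(x)-\partial_\alpha f(y)$. The case $k=2$, averaged over $\bar x$, and Lemma \ref{pattern} with $e=(-1,-1,-1)$ give $\E_\nu\|\nabla^4f\|^2\prec\kappa$. \fp

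\textit{Can a network make these derivatives small?} In view of (\ref{phi}), we study
\begin{equation}\label{Phi}
\Phi(x)=\sum_{i=1}^n\ell(V_i),\qquad V=b+Ax,\qquad\|A\|_{\op}\le K,\quad\|b\|^2\le K^2n,
\end{equation}
where $A$ is an $n\times n$ matrix. Its rows and columns have norm at most $K$. Any matrix whose entries are bounded in modulus by $A_{ij}^2$ thus has absolute row and column sums, and hence operator norm, at most $K^2$. We also need Schur's inequality $\|G\circ G'\|_{\op}\le\|G\|_{\op}\max_iG'_{ii}$ for the entrywise product of positive semidefinite matrices \cite{horn}. If a matrix $M$ has rows $M_i$ of norm at most $K$, it gives
\begin{equation}\label{schur}
\Big\|\sum_iz_iM_i^{\otimes p}\Big\|\le K^{p-1}\|M\|_{\op}\|z\| .
\end{equation}

\begin{lemma}\label{reg}
$\Phi$ is regular, with constants depending only on $K$.
\end{lemma}

\pf By Taylor's formula, $\partial_j\Phi=\sum_iA_{ij}\tanh V_i+\sum_iR_{ij}(V_i,x_j)$, where $R_{ij}$ and its derivative in $V_i$ are bounded by $CA_{ij}^2$. This gives $\|\nabla\Phi\|^2\le Cn$, and the first sum is Lipschitz. The second sum is bounded, and changes by at most $C\sum_iA_{ij}^2|\Delta V_i|$ when $x_j$ is unchanged. So $\nabla\Phi$ is Lipschitz.

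Write $\ell''(v)=\cosh^{-2}v=\int\rho(\xi)e^{\ii\xi v}d\xi$, where $\rho$ decays faster than any power. Then $\ell(v)=\int\rho(\xi)\xi^{-2}(1+\ii\xi v-e^{\ii\xi v})\,d\xi$. For $p\ge2$ distinct indices $\alpha$ we obtain
\begin{equation}\label{fourier}
\partial_\alpha\Phi=\int\rho(\xi)(\ii\xi)^{p-2}\sum_ie^{\ii\xi V_i}\prod_{a=1}^pM_{i\alpha_a}\,d\xi,\qquad
M_{ij}=x_j\frac{1-e^{-2\ii\xi A_{ij}x_j}}{2\ii\xi}.
\end{equation}
Here $|M_{ij}|\le|A_{ij}|$ and $|M_{ij}-A_{ij}|\le|\xi|A_{ij}^2$, so $\|M\|_{\op}\le K+|\xi|K^2$. Inequality (\ref{schur}) at order $p-1$, with $z_i=e^{\ii\xi V_i}M_{ij}$, shows that $\nabla^p\Phi$ has bounded slices.

Compare now two configurations $x,x'$. The entries whose indices meet the set of disagreement lie in $p\,d(x,x')$ slices. For the other entries the factors $M_{i\alpha_a}$ are unchanged. We apply (\ref{schur}) with $z_i=e^{\ii\xi V_i(x)}-e^{\ii\xi V_i(x')}$, which satisfies $\|z\|\le|\xi|K\|x-x'\|$, and integrate over $\xi$. \fp

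Derivatives of any one order can be cancelled by tuning. The point of the next lemma is that a bounded number of orders cannot all be cancelled together.

\begin{lemma}\label{nocancel}
For every $k\ge2$, $K\ge1$ and $c>0$ there are $\theta,\delta_0>0$ and an integer $p_*$ with the following property. If (\ref{Phi}) holds and $\sum_{|A_{ij}|\le\theta}A_{ij}^2\ge cn$, then for every $x$
\[
\sum_{k<p\le p_*}\|\nabla^p\Phi(x)\|^2\ge\delta_0n .
\]
\end{lemma}

\pf \textit{Step 1: one variable.} Let $L^2=32K^4/c$. We claim that there are $p_*$ and $\zeta>0$ such that all finite real sequences $v,w$ with $\|w\|\le K^2$, $w_1\ge c/4$ and $|v_1|\le L$ satisfy
\begin{equation}\label{oned}
\max_{k<p\le p_*}\Big|\sum_lw_l^p\,\ell^{(p)}(v_l)\Big|\ge2\zeta .
\end{equation}
Otherwise there is a sequence of such pairs along which the sum tends to zero for every $p>k$. The sum equals $\psi^{(p-2)}(0)$, where
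\[
\psi(t)=\sum_lw_l^2\cosh^{-2}(v_l+w_lt).
\]
These functions are analytic and bounded by $2K^4$ in the strip $|\mathrm{Im}\,t|<\pi/(4K^2)$. By Montel's theorem a subsequence converges locally uniformly. Its limit is a bounded polynomial, hence a constant, so $\psi'\to0$.

Order the indices $l\ge2$ by decreasing $|w_l|$, padding with zeros, so that $|w_l|\le K^2/\sqrt{l-1}$. Pass to a subsequence along which $w_l\to w_l^*$ and $v_l\to v_l^*\in[-\infty,\infty]$ for each $l$. The terms of $\psi'$ are $O(l^{-3/2})$ on the real line. So $\psi'$ converges there to the derivative of
\[
\psi_*(t)=\sum_{l:\,|v_l^*|<\infty}(w_l^*)^2\cosh^{-2}(v_l^*+w_l^*t),
\]
and $\psi_*$ is constant. But all its terms are nonnegative and the first is positive, while $\psi_*(t)\to0$ as $t\to\infty$ by dominated convergence. This contradiction proves (\ref{oned}).

\textit{Step 2: delocalized directions.} Let $\|u\|\le K$, $\max_j|u_j|\le\gamma$, $w=Au$ and $p\ge3$. We claim that
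\begin{equation}\label{direction}
\Big|\big\langle\nabla^p\Phi(x),u^{\otimes p}\big\rangle-\sum_lw_l^p\,\ell^{(p)}(V_l)\Big|\le C(p,K)\,\gamma .
\end{equation}
In (\ref{fourier}) put $e=(M-A)u$ and $s_l=(\sum_jA_{lj}^2u_j^2)^{1/2}$. The numbers $z_j=M_{lj}u_j$ have sum $w_l+e_l$, and their power sums of order $q\ge2$ are bounded by $s_l^q$. By Newton's identities, the sum of $z_{\alpha_1}\cdots z_{\alpha_p}$ over distinct indices differs from $w_l^p$ by at most
\[
C\,(|e_l|+s_l)\,(|w_l|+|e_l|+s_l)^{p-1}.
\]
We have $|e_l|+s_l\le C(1+|\xi|)\gamma$ and $\|w\|+\|e\|+\|s\|\le C(1+|\xi|)$. As $p-1\ge2$, the errors sum over $l$ to at most $C(1+|\xi|)^p\gamma$. Integration over $\xi$ gives (\ref{direction}). We fix $\gamma$ so that its right side is at most $\zeta$ for $3\le p\le p_*$.

\textit{Step 3: many directions.} Let $U^0$ be $A$ with its entries of modulus larger than $\theta$ set to zero. Then $cn\le\langle A,U^0\rangle=\|U^0\|^2\le K^2n$. Given $R\ge1$, let $\mathsf P$ be the orthogonal projection on the right singular vectors of $U^0$ with singular value above $R$. Its trace is at most $K^2n/R^2$, so at most $K^2n/R$ indices have $\mathsf P_{jj}>1/R$. Let $U$ be $U^0(1-\mathsf P)$ with the corresponding columns set to zero. Its rows $U_i$ have norm at most $K$, and
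\[
\|U\|_{\op}\le R,\qquad|U_{ij}|\le\theta+K/\sqrt R,\qquad\langle A,U\rangle\ge cn-K^3n/R-K^3n/\sqrt R .
\]
The last two terms bound, by the Cauchy-Schwarz inequality, the effects of the projection and of the removed columns. Choose $\theta=\gamma/2$, and $R$ so large that $|U_{ij}|\le\gamma$ and $\langle A,U\rangle\ge cn/2$.

Since $A_i\cdot U_i\le K^2$, at least $cn/(4K^2)$ rows satisfy $A_i\cdot U_i\ge c/4$. Since $\|V\|^2\le4K^2n$, at least $cn/(8K^2)$ of them also satisfy $|V_i|\le L$. For such a row take $u=U_i$, with $i$ playing the role of the index $1$ in Step 1. By (\ref{oned}) and (\ref{direction}), $|\langle\nabla^p\Phi(x),U_i^{\otimes p}\rangle|\ge\zeta$ for some $k<p\le p_*$. The adjoint form of (\ref{schur}) now gives
\[
\frac{\zeta^2cn}{8K^2}\le\sum_{k<p\le p_*}\sum_i\big\langle\nabla^p\Phi(x),U_i^{\otimes p}\big\rangle^2\le K^{2p_*}R^2\sum_{k<p\le p_*}\|\nabla^p\Phi(x)\|^2 .
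\]
\fp

\noindent\textit{Proof of Theorem \ref{main}.} Take $\theta,\delta_0,p_*$ from Lemma \ref{nocancel} with parameters $(3,3K,c/2)$. We shall choose $\delta\le\theta$. Let $T\ge2D$, $n=NT$ and $x=\sigma_1^T$. Let $A$ be the matrix whose block $(t,t-\tau)$ is $W(\tau)$. Then $\|A\|_{\op}\le K$, and its entries of modulus at most $\theta$ have squares summing to at least $(T-D)cN\ge cn/2$.

Let $\Gamma$ consist of the initial block $\sigma_{1-D}^0$ and the spike counts of the $r$ populations at times $1,\dots,T$. The membrane potentials in the window are $V=b+Ax$, where $b$ is a function of $\Gamma$. By (\ref{gain}), $\E\|b\|^2\le4K^2n$, so the event $\Omega=\{\|b\|^2\le9K^2n\}$ has probability at least $1/2$. With $b$ held fixed, define on the whole cube
\begin{equation}\label{fG}
f_\Gamma(x)=x\cdot(b+Ax)-\Phi(x)-n\log2 .
\end{equation}
Then $e^{f_\Gamma}$ is a probability, namely the law of the network with weights $W$ driven by the input $b$. On its support, the true law of $x$ given $\Gamma$ equals $e^{f_\Gamma}$ divided by the probability of the counts given the initial block. Its mean divergence from $e^{f_\Gamma}$ is thus a conditional entropy of the counts, at most $rT\log(N+1)$.

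Take $\Lambda$ and $Q_\Lambda$ as in (\ref{Delta}), with a finite divergence. Let $\nu$ be the law of $x$ given $(\Lambda,\Gamma)$, and let $Q=Q_\Lambda(\,\cdot\,|\Gamma)\in\cG_3$. The chain rule gives
\begin{equation}\label{budget}
\E\big[\KL(\nu\|\mu_{f_\Gamma})+\KL(\nu\|Q)\big]\le rT\log(N+1)+I\big(\sigma_{1-D}^T;\Lambda\big)+\E\,\KL\big(\mu(\,\cdot\,|\Lambda)\|Q_\Lambda\big).
\end{equation}
On $\Omega$, the quadratic part of $f_\Gamma$ is regular, and so is $\Phi$ by Lemma \ref{reg}. Lemma \ref{nocancel} and Theorem \ref{stable} yield a constant $C_*=C_*(K,c)$ such that, on $\Omega$,
\[
\delta_0n\le\sum_{3<p\le p_*}\E_\nu\|\nabla^pf_\Gamma\|^2\le\frac{\delta_0n}2+C_*\big[\KL(\nu\|\mu_{f_\Gamma})+\KL(\nu\|Q)\big].
\]
So the left side of (\ref{budget}) is at least $\delta_0n/(4C_*)$. Take $\delta=\min\{\theta,\delta_0/(4C_*)\}$. \fp

\textit{Which dense networks are then well described by pairwise models with latent variables?} For bounded gain we can give a complete answer: those for which the pairwise terms are not needed.

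\begin{corollary}\label{dich}
Consider networks (\ref{glm}) with $N\to\infty$, fixed $D$ and $r$, gain at most $K$, and $\max|W_{ij}(\tau)|\to0$. The four statements $\Delta_3\to0$, $\Delta_2\to0$, $\Delta_1\to0$ and $\cE\to0$ are equivalent.
\end{corollary}

\pf By Theorem \ref{main}, $\Delta_3\to0$ implies $\cE\to0$. It remains to prove that
\begin{equation}\label{mf}
\Delta_1\le C\sqrt{D\cE}+2r\log(N+1)/N .
\end{equation}
This is the covering argument of mean-field theory \cite{cd,bm,eldan,austin}. The set of possible vectors $\sum_\tau W(\tau)\sigma(t-\tau)$ has Gaussian width at most the sum of the norms of the columns of the $W(\tau)$, hence at most $N\sqrt{D\cE}$. By Sudakov's inequality \cite{vershynin}, a set of width $w$ has an $\epsilon$-net of log-cardinality at most $Cw^2/\epsilon^2$. We take $\epsilon=\eta\sqrt N$.

Let $\Lambda$ consist of $\Gamma$ and the nearest net points at times $1,\dots,T$. Its entropy satisfies
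\[
\mathcal S(\Lambda)\le ND\log2+rT\log(N+1)+CNTD\cE/\eta^2 .
\]
It determines approximate potentials $\hat V(t)$, which are also functions of the past, with $\|\hat V(t)-V(t)\|^2\le\eta^2N$. Let $Q_\Lambda$ fix the initial block and draw the other spins independently with means $\tanh\hat V_i(t)$. The divergence between spins with means $\tanh v$ and $\tanh\hat v$ is at most $(v-\hat v)^2/2$. So the mean divergence in (\ref{Delta}) is at most $\mathcal S(\Lambda)+\eta^2NT/2$, and the mutual information is $\mathcal S(\Lambda)$. Optimizing over $\eta$ gives (\ref{mf}). \fp

At the level of coefficients the obstruction is present in every degree. Expand $\phi$ in spin monomials and add up the coefficients of monomials that are time translates of each other. This is the canonical potential of \cite{cc}, written in the spin basis. Denote its coefficients by $h_\alpha$, with one set of spins $\alpha$ in each translation class.

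\begin{corollary}\label{coef}
For every $k\ge2$, $K\ge1$ and $c>0$ there is $\delta_k>0$ such that every network (\ref{glm}) with $\overline W=0$, gain at most $K$ and $\cE(\delta_k)\ge c$ satisfies $\sum_{|\alpha|>k}h_\alpha^2\ge\delta_kN$.
\end{corollary}

\pf By (\ref{gain}), $\|\cI\|\le2K\sqrt N$, so $\Omega$ always holds. Let $\hat f_\alpha$ be the coefficients of $f=f_\Gamma$ in (\ref{fG}). The average of $\|\nabla^pf\|^2$ over the cube is $\sum_\alpha|\alpha|(|\alpha|-1)\cdots(|\alpha|-p+1)\hat f_\alpha^2$. For small $\delta_k$, Lemma \ref{nocancel} with parameters $(k,3K,c/2)$ and Lemma \ref{reg} therefore give
\[
\sum_{|\alpha|>k}|\alpha|^{p_*}\hat f_\alpha^2\ge\frac{\delta_0n}{p_*},\qquad\sum_\alpha|\alpha|^{2p_*}\hat f_\alpha^2\le Cn .
\]
By the Cauchy-Schwarz inequality, $\sum_{|\alpha|>k}\hat f_\alpha^2\ge\delta_0^2n/(Cp_*^2)$. The left side equals $T\sum_{|\alpha|>k}h_\alpha^2$ up to boundary terms that stay bounded as $T\to\infty$. \fp

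\textit{Are the hypotheses needed?} The condition on weak synapses is: if each $V_i$ depends on at most two spins, $\phi$ is pairwise. The bound on the gain is needed too, and here tuning does succeed. The mechanism is that a population with a shared input and well spread thresholds responds linearly. This is familiar as an approximation \cite{nair}. We make it exact by an argument in the spirit of averaging sets \cite{sz}.

\begin{proposition}\label{exact}
For every $d\ge3$ there are arbitrarily large networks (\ref{glm}), with $D=1$ and $\overline W=0$, in which each neuron receives exactly $d$ synapses, all of weight $d^{-1/2}$, and $\phi$ has degree two.
\end{proposition}

\pf Let $w=2/\sqrt d$, and let $\psi$ be the third forward difference of $\ell$ with step $w$. It is not identically zero, it decays exponentially together with $\psi'$, and $\int\psi=0$. Consider the curve $G(b)=(\psi(b+wj))_{j=0}^{d-3}$ in $\mathbb R^{d-2}$. By Fourier transformation, distinct translates of $\psi$ are linearly independent, and so are those of $\psi'$.

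A linear form that is nonnegative on the curve has integral zero along it, so it vanishes on the curve and is zero. Hence every vector is a nonnegative combination of points of the curve. Also, the tangents $G'(b)$ span the space. By the inverse function theorem, the sums of $d-2$ points of the curve cover a ball, with some center $a$ and radius $\epsilon>0$. The sums of $q(d-2)$ points then cover the ball with center $qa$ and radius $q\epsilon$. Write $-a=\sum_u\lambda_uG(b'_u)$ with $\lambda_u\ge0$. For large $q$, the point $-\sum_u\lfloor q\lambda_u\rfloor G(b'_u)$ lies in this ball. Thus there are $b_1,\dots,b_M$ with $\sum_iG(b_i)=0$.

This means that $j\mapsto\sum_i\ell(b_i+wj)$ has vanishing third differences on $\{0,\dots,d\}$, so it is quadratic there. Take any number of groups of $M$ neurons, with $N\ge d$ in total. Let each group read some set of $d$ neurons with weight $d^{-1/2}$, and give its $i$th member the stimulus $b_i+\sqrt d$. Then $V_i=b_i+wj$, where $j$ is the number of spikes read, and (\ref{phi}) is quadratic. \fp

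These networks have $\cE(d^{-1/2})=1$, so by Theorem \ref{main} their gain diverges with $d$.

Our results concern the spatio-temporal statistics of the whole network. They extend to simultaneous patterns when $D=1$, $\overline W=0$ and $W$ is symmetric. The law of one pattern is then proportional to $e^{\cI\cdot x+\Phi(x)}$, with $A=W$ and $b=\cI$ \cite{peretto}. Lemmas \ref{reg} and \ref{nocancel} and Theorem \ref{stable} show that, if the gain is at most $K$ and $\cE(\delta)\ge c$ for a suitable $\delta(K,c)$, this law is at divergence at least $\delta N$ from every Ising or triplet model. We make no such claim for asymmetric weights.

Two limitations remain. First, $\delta$ comes from a compactness argument and may be small. We prove that the error per neuron does not vanish, not that it is large. Second, the replica argument stops at degree three, because quartic terms survive the symmetrization. For higher degrees we only have Corollary \ref{coef}, and the analogue of Theorem \ref{main} is open.

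Within these limits, the suggestion of \cite{cc} has a definite answer. Tuning can remove the high-degree interactions of a logistic network, as Proposition \ref{exact} shows. At bounded gain it cannot do so, even approximately, once many weak synapses carry a finite share of the input. Theorem \ref{stable} makes no reference to neurons, and applies equally to other binary systems with regular potentials for which pairwise models are proposed.

\end{document}
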